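\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\s{\mathbf{s}}
\newcommand\bx{\boldsymbol{\xi}}
\newcommand\R{\mathbb{R}}
\newcommand\Ex{\mathbb{E}}
\newcommand\Pb{\mathbb{P}}
\newcommand\T{\mathcal{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Source Search Using Range-Dependent Binary Measurements: A Reduction to Search Without False Alarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of $N$ speed-limited agents must come within a distance $\epsilon$ of a stationary source using binary measurements. The probability of detection is a known, continuous, non-increasing function of range that tends to a positive background rate. This sensor is compared with an ideal one, which raises no false alarms and reveals the exact source location with probability equal to the squared Hellinger distance between a reading and the background. Suppose that, beyond $\epsilon$, this distance falls by a fixed factor over some fixed ratio of ranges. We prove that any strategy for either sensor is then matched by a strategy for the other, up to a constant factor in expected time and an additive $O(\ln N)$. The match holds simultaneously for all sources at least $2\epsilon$ from the agents' common starting point. The constants depend only on the dimension and the decay condition. With the same precision, this determines the optimal search time for every prior on those sources, and gives an explicit formula for a ball. For one agent, a corresponding result on detection and coarse localisation is proved without the decay condition.
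\end{abstract}

\section{Introduction}
A sensor that thresholds a noisy signal reports detections whether or not a source is nearby. Far from the source, the detection rate exceeds the background only slightly, and a mobile agent must decide which weak indications are worth the journey needed to check them. This paper asks how long a team of such agents needs to find the source under the best possible feedback.

Selvaratnam, Shames, Manton and Ristic \cite{source} study this measurement model, with particular attention to detection probabilities that depend on range. They prove convergence results for a discretised Bayesian posterior along prescribed measurement locations, derive D-optimal formations, and test a feedback law in simulation. They leave the development of time-optimal control strategies open. We address that problem for range-dependent detection, taking as the cost the expected time until some agent is within $\epsilon$ of the source.

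Let $h(r)$ be the squared Hellinger distance between a reading at range $r$ and a background reading. Consider an ideal sensor that announces the exact source location with probability $h(r)$, and is otherwise silent. Searching with this sensor requires no inference: the agents follow fixed routes until they are told where to go. Our main result, Theorem \ref{th:main}, says that the two sensors are equally good up to a constant factor and an additive $O(\ln N)$, provided $h$ satisfies the decay condition of Definition \ref{def:graded}. The comparison holds source by source, for sources at least $2\epsilon$ from the starting point. Its constants do not depend on the speed, the team size, the search region or the prior.

To this precision, the partially observed control problem therefore reduces to a deterministic route planning problem (Theorem \ref{th:prior}). We solve the latter for a ball of radius $D$ in $\R^q$ (Theorem \ref{th:ball}). For example, suppose the excess detection probability is strictly decreasing and decays as $r^{-\alpha}$. With the sensor, speed and $\epsilon$ fixed, the optimal time for one agent has order $D+D^{2\alpha}$ if $\alpha<q/2$, order $D^q/\ln D$ if $\alpha=q/2$, and order $D^q$ if $\alpha>q/2$.

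There are three obstacles to a constant-factor result. Testing all candidate locations at once loses a logarithm of their number. Testing them in stages requires return journeys. Finally, the evidence for a location may be spread over many distance scales, none of which is significant alone. Our main tool, Lemma \ref{lem:split}, cuts the evidence for each location at a median distance. The far part pays for a test shared by a cluster of candidates, and the near part defines a local search problem of the same kind. We now review related work, according to whether false alarms are modelled.

Without false alarms, the problem belongs to the classical search theory of Koopman \cite{koopman} and Stone \cite{stone}, in which the probability of a miss decays exponentially with accumulated exposure. Our ideal sensor is a sensor of this type. Chakraborty et al.\ \cite{chakraborty} give algorithms and hardness results for finitely many sites with travel costs, assuming no false positives.

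With false alarms, the problem is one of sequential experimental design \cite{chernoff,naghshvar}. That theory, like the study of measurement-dependent noise in \cite{kaspi}, does not charge for travel. Infotaxis \cite{vergassola} is a widely used heuristic for mobile searchers. The closest work we know of is that of Rolf et al.\ \cite{rolf}, who identify the strongest of finitely many emitters by successive elimination along a fixed route. Their robot traverses the whole route in every round, and their bounds contain logarithmic factors. Ziavras et al.\ \cite{ziavras} bound the expected search time of a team that receives a separate report from each sensed cell, assuming that cells are revisited regularly. We know of no earlier constant-factor characterisation that allows long-range signals, travel and arbitrary priors together.

Several ingredients are borrowed. Paying for increasingly reliable tests by discarding a fixed fraction of the candidates is the idea behind median elimination \cite{evendar} and distilled sensing \cite{haupt}. The lower bound uses a standard Hellinger martingale \cite{jacod}. The splitting lemma uses a Whitney-type covering \cite{stein}, the weak maximum principle of potential theory \cite{landkof}, and a comparison of energies through cubes as in \cite{pemantle}. The versions we need are proved here.

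Section \ref{sec:prob} sets out the model, and Section \ref{sec:exposure} proves the lower bound. Sections \ref{sec:single} and \ref{sec:team} construct strategies for one agent and for a team. Section \ref{sec:times} evaluates the optimal time, and Section \ref{sec:conc} concludes.

\section{Problem formulation}\label{sec:prob}
Fix $q\ge2$, and write $B(\x,r)$ for a closed ball in $\R^q$. A team of $N$ agents starts at the origin. At each time-step $k=1,2,\dots$, agent $i$ moves a distance of at most $v>0$ to a position $\bx_{i,k}$, and takes one binary reading. Agents may go anywhere and may share a position. A \emph{strategy} is a possibly randomised rule that chooses the positions from all earlier readings.

Given the past, simultaneous readings are independent. If the source is at $\s$, a reading at $\bx$ equals $1$ with probability $\rho(\|\bx-\s\|)$. The known function $\rho:[0,\infty)\to(0,1)$ is continuous and non-increasing, with limit $b>0$. We write $\Pb_\s$ for the resulting law, and $\Pb_\emptyset$ for the law under which every reading has success probability $b$. Given $\epsilon>0$, the team \emph{reaches} the source at time
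$$\tau(\s):=\min\{k\ge1 \mid \|\bx_{i,k}-\s\|\le\epsilon\text{ for some }i\}.$$

The squared Hellinger distance between two Bernoulli laws is
$$H(p,p'):=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')},$$
and $\sqrt H$ is a metric. Define
$$h(r):=H(\rho(r),b)\in[0,1).$$
This function is continuous, non-increasing and tends to zero. Whenever $h(0)\ge1/t$, let $R(t)$ be the largest $r$ with $h(r)=1/t$. Informally, $R(t)$ is the greatest range at which $t$ readings can notice the source.

\begin{definition}[Ideal Sensor]
At each reading, independently, the ideal sensor at $\bx$ reveals $\s$ with probability $h(\|\bx-\s\|)$, and is otherwise silent.
\end{definition}

\begin{definition}[Graded Profile]\label{def:graded}
For $\kappa\ge2$, the function $\rho$ is $\kappa$-graded if
$$\forall r\ge\epsilon,\quad h(r)\le(1-1/\kappa)\,h(r/\kappa).$$
\end{definition}

\begin{remark}\label{rem:graded}
If $\rho$ is strictly decreasing and $\limsup_{r\to\infty}h(r)/h(r/2)<1$, then $\sup_{r\ge\epsilon}h(r)/h(r/2)<1$. Hence $\rho$ is $\kappa$-graded for some $\kappa$. This covers power-law, exponential and Gaussian decay.
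\end{remark}

Gradedness is assumed only where stated. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $q$, and also on $\kappa$ when gradedness is assumed.

\section{Exposure and lower bounds}\label{sec:exposure}
A \emph{plan} of length $n$ is a fixed, admissible choice of all the positions up to time $n$. Let $h_\epsilon$ equal $1$ on $[0,\epsilon]$ and $h$ elsewhere. The \emph{exposures} of $\s$ to the plan are
$$X(\s):=\sum_{i,k}h(\|\bx_{i,k}-\s\|),\quad X^\epsilon(\s):=\sum_{i,k}h_\epsilon(\|\bx_{i,k}-\s\|).$$
We first show that a strategy cannot react to the source until it has accumulated a fixed amount of exposure.

\begin{lemma}\label{lem:change}
Fix a strategy for the binary sensor. Let $X(\s)$ be the exposure over its first $n$ steps, and let $E$ be an event determined by those steps and the strategy's randomisation. Then
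$$\Pb_\s(E)\le\Pb_\emptyset\big(E\cup\{X(\s)\ge\tfrac1{32}\}\big)+\tfrac14 .$$
\end{lemma}
\begin{proof}
Order the $Nn$ readings by time, breaking ties by agent. Let $X_j$ be the exposure from the first $j$ positions, which is known before reading $j$ is taken. Define $\Pb'$ by drawing reading $j$ from the source law if $X_j<1/32$, and from the background otherwise. By Lemma \ref{lem:tv}, $\Pb'$ and $\Pb_\emptyset$ differ by at most $1/4$ on any event. The event $G:=E^c\cap\{X(\s)<1/32\}$ has the same probability under $\Pb'$ and $\Pb_\s$. Therefore $\Pb_\s(E)\le1-\Pb'(G)\le\Pb_\emptyset(G^c)+1/4$.
\end{proof}

\begin{proposition}[Necessity of Exposure]\label{prop:necessity}
Fix a strategy for either sensor, and an integer $n\ge1$. There is a random plan of length $256n$, ending at the origin, such that
$$\Pr(X^\epsilon(\s)\ge1)\ge\tfrac12\quad\text{for all $\s$ with }2\,\Ex_\s\tau(\s)\le n.$$
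\end{proposition}
\begin{proof}
Generate a random plan of length $n$ by feeding the strategy simulated background readings, or silence in the ideal case. For $\s$ as stated, $\Pb_\s(\tau(\s)\le n)\ge1/2$. We claim that the simulated plan has $X^\epsilon(\s)\ge1/32$ with probability at least $1/4$.

For the binary sensor, this is Lemma \ref{lem:change} with $E=\{\tau(\s)\le n\}$. For the ideal sensor, condition on the strategy's randomisation. If $X^\epsilon(\s)<1/32$, the silent plan does not reach $\s$, and the source is revealed along it with probability below $1/32$. Thus $1/2\le\Pr(X^\epsilon(\s)\ge1/32)+1/32$, proving the claim.

Now concatenate $128$ independent copies, retracing each to the origin. A binomial variable with parameters $128$ and $1/4$ has median $32$, which gives the result.
\end{proof}

The next lemma is the usual doubling argument. It allows us to work with fixed time budgets and constant success probabilities.

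\begin{lemma}\label{lem:restart}
Let $L\ge0$ and $n(\s)\ge1$. Suppose that for each $n\in\{1,2,4,\dots\}$, some procedure starts at the origin, lasts at most $C'(n+L)$ steps, and reaches $\s$ with probability at least $c'$ whenever $n\ge n(\s)$. Then a single strategy satisfies $\Ex_\s\tau(\s)\le C''(n(\s)+L)$ for all $\s$, where $C''$ depends only on $c'$ and $C'$.
\end{lemma}
\begin{proof}
Take the powers of two $n\ge L$ in increasing order. Run each procedure $\lceil2/c'\rceil$ times independently, retracing to the origin after each run. The time spent on level $n$ is $O(n)$, and every level with $n\ge n(\s)$ fails with probability at most $e^{-2}<1/4$. Summing the resulting geometric series gives the bound.
\end{proof}

\section{Search by a single agent}\label{sec:single}
\subsection{Splitting a search task}
A \emph{path} is a finite sequence $\gamma=(\gamma_1,\dots,\gamma_n)$ with $\|\gamma_{k+1}-\gamma_k\|\le v$. Its \emph{duration} is $|\gamma|:=n$.

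\begin{definition}[Task]
A task is a pair $(\gamma,A)$, where $\gamma$ is a path and $A\subset B(\gamma_1,v|\gamma|)$ is a non-empty compact set such that
$$\forall\s\in A,\quad\sum_k h(\|\gamma_k-\s\|)\ge1.$$
Its duration is $|\gamma|$, and its \emph{region} is the convex hull of $\gamma\cup A$.
\end{definition}
The existence of a task implies $h(0)\ge1/|\gamma|$, so $R(t)$ is defined for all $t\ge|\gamma|$.

\begin{lemma}[Splitting]\label{lem:split}
There is $C_0\ge1$, depending only on $q$, with the following property. Every task $(\gamma,A)$ has finitely many child tasks $(\gamma^i,A_i)$ and a screening path $\Gamma$ such that:
\begin{enumerate}
\item $A=\bigcup_iA_i$ and $|\Gamma|+\sum_i|\gamma^i|\le C_0|\gamma|$.
\item $\Gamma$ starts and ends at $\gamma_1$, and each $\gamma^i$ starts at a point of $\gamma$. All these paths lie in the region of $(\gamma,A)$.
\item For every $i$, $\ \sum_k\min_{\s\in A_i}h(\|\Gamma_k-\s\|)\ge1$.
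\item The region of each child has diameter at most $5R(2|\gamma|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: a median distance.} Let $n:=|\gamma|$. For $\x\in A$, define
\begin{align*}
F(\x,r)&:=\sum_{k=1}^n h\left(\frac{\|\gamma_k-\x\|+8r}{9}\right),\\
r(\x)&:=\max\{r\in[0,2vn]\mid F(\x,r)\ge\tfrac12\}.
\end{align*}
Since $F(\x,0)\ge1$, continuity gives $r(\x)>0$. Since $F(\x,r)\le nh(8r/9)$,
\begin{equation}r(\x)\le\tfrac98R(2n).\label{eq:rbound}\end{equation}
If $\|\x-\x'\|=t\le8r$, then $F(\x',r-t/8)\ge F(\x,r)$. Hence $r(\cdot)$ is $\frac18$-Lipschitz on $A$. We also have
\begin{equation}\sum_{k:\,\|\gamma_k-\x\|\le r(\x)}h(\|\gamma_k-\x\|)\ge\tfrac12.\label{eq:near}\end{equation}
Indeed, if $r(\x)=2vn$, the sum includes every index. Otherwise $F(\x,r(\x))=1/2$, and each omitted term is at most the corresponding term of $F(\x,r(\x))$.

\emph{Step 2: clusters.} Let $\eta:=1/72$. Choose $\x_1,\x_2,\dots\in A$, writing $r_i:=r(\x_i)$, so that each point lies outside all the earlier balls $B(\x_j,\eta r_j)$. Continue until these balls cover $A$. The process ends, because $r(\cdot)$ has a positive minimum on the compact set $A$. Put $A_i:=A\cap B(\x_i,\eta r_i)$.

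If $B(\x_i,3r_i)$ and $B(\x_j,3r_j)$ intersect, the Lipschitz property gives $5r_i\le11r_j$. Distinct centres satisfy $\|\x_i-\x_j\|>\eta\min(r_i,r_j)$. By comparing volumes, no point lies in more than $C$ of the balls $B(\x_i,3r_i)$. Thus the counts $n_i:=\#\{k\mid\gamma_k\in B(\x_i,3r_i)\}$ satisfy
\begin{equation}\sum_in_i\le Cn,\qquad 1+r_i/v\le3n_i.\label{eq:counts}\end{equation}
To see the second inequality, note that some $\gamma_k$ lies in $B(\x_i,r_i)$ by \eqref{eq:near}. At least $\min(n,\lfloor r_i/v\rfloor+1)$ indices are within $r_i/v$ of $k$, and all are counted in $n_i$. As $r_i\le2vn$, we get $n_i\ge\max(1,r_i/(2v))$.

\emph{Step 3: the children.} List the indices $k$ with $\gamma_k\in B(\x_i,2r_i)$ in increasing order, and join the corresponding points by straight segments. Joining consecutive listed indices $k<k'$ takes at most
$$\min(k'-k,\lceil4r_i/v\rceil)\le4\min(k'-k,\lfloor r_i/v\rfloor+1)$$
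steps. The last minimum is the number of $l\in[k,k')$ with $l-k\le r_i/v$, and these indices are all counted in $n_i$. The joined path therefore has duration at most $4n_i+1$. Form $\gamma^i$ by appending its reversal, and then waiting $\lceil3r_i/v\rceil$ steps. By \eqref{eq:counts}, $|\gamma^i|\le Cn_i$.

For $\s\in A_i$, we have $B(\s,r(\s))\subset B(\x_i,2r_i)$. Each listed point is visited twice, so \eqref{eq:near} gives $\s$ an exposure of at least $1$ to $\gamma^i$. Moreover, $\|\s-\gamma^i_1\|\le3r_i\le v|\gamma^i|$. Hence $(\gamma^i,A_i)$ is a task. Its region lies in $B(\x_i,2r_i)$, and Statement 4 follows from \eqref{eq:rbound}.

\emph{Step 4: the screening path.} Since $F(\x_i,r_i)\ge1/2$ for each $i$, Lemma \ref{lem:energy} applies with $\y_k=\gamma_k$. It gives weights $w_j\ge0$ with $\sum_jw_j\le Cn$ and
$$\forall i,\quad\sum_jw_j\,h(\|\x_i-\x_j\|+\eta r_i)\ge1.$$
Let $\Gamma$ follow $\gamma$, making one detour to each $\x_j$ from a point of $\gamma$ within $r_j$ of it, and waiting there for $\lceil w_j\rceil$ steps. Finally, let it retrace $\gamma$. The last display implies Statement 3, and \eqref{eq:counts} gives Statement 1. All the paths consist of segments between points of $\gamma\cup A$, which gives Statement 2.
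\end{proof}

\subsection{Detection and coarse localisation}
Applying Lemma \ref{lem:split} repeatedly produces an infinite tree of tasks, which does not depend on any readings. To \emph{screen} a task with $l$ repetitions, take $l$ fresh readings at each $\Gamma_k$. Retain child $i$ if these readings are at least as likely under the success probabilities $\min_{\s\in A_i}\rho(\|\Gamma_k-\s\|)$ as under $b$. Statement 3 and Lemma \ref{lem:test} give
\begin{equation}
\Pb_\emptyset(i\text{ retained})\le e^{-l},\quad\Pb_\s(i\text{ rejected})\le e^{-l}
\label{eq:screen}
\end{equation}
for all $\s\in A_i$. The tests for different children are dependent, but we only use linearity of expectation across them.

Fix an integer $m$ such that
\begin{equation}C_0e^{-m}\le2^{-q-4}.\label{eq:m}\end{equation}
To \emph{clear} a task at depth $k$, the agent first screens it with $m+k$ repetitions. It then walks along $\gamma$, and clears each retained child at depth $k+1$ on arriving at that child's starting point. Finally, it walks back to $\gamma_1$. Because children are cleared on arrival, deeper tests require no further traversals of $\gamma$.

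\begin{lemma}\label{lem:clear}
While clearing $(\gamma,A)$ at depth $0$, the agent stays in the task's region. Under $\Pb_\emptyset$, the expected time taken is at most $C_1|\gamma|$, where $C_1$ depends only on $q$ and $m$. If $\s\in A$, the procedure terminates with $\Pb_\s$-probability at most $2e^{-m}$.
\end{lemma}
\begin{proof}
The first claim follows from Statement 2 of Lemma \ref{lem:split}. The tasks at depth $k$ have total duration at most $C_0^k|\gamma|$. Under $\Pb_\emptyset$, each is entered with probability at most $e^{-mk}$, because its ancestors are screened using fresh readings. The expected time is therefore at most
$$|\gamma|\sum_{k\ge0}(C_0e^{-m})^k\big((m+k)C_0+2\big)=:C_1|\gamma|.$$
For $\s\in A$, fix an infinite chain of descendants whose sets contain $\s$. Termination requires some member of the chain to be screened and to reject the next member. By \eqref{eq:screen}, this has probability at most $\sum_{k\ge0}e^{-m-k}\le2e^{-m}$.
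\end{proof}

Thus a source prevents the agent from finishing. We next show that it also keeps the agent nearby. No gradedness is needed.

\begin{theorem}[Detection and Coarse Localisation]\label{th:detect}
For $\delta\in(0,1)$, there is $C_\delta$, depending only on $q$ and $\delta$, such that the following holds for every task $(\gamma,A)$ of duration $n$. One agent with the binary sensor, starting at $\gamma_1$, can within $C_\delta n$ steps report either nothing or a point $\hat\s$, so that
\begin{enumerate}
\item $\Pb_\emptyset(\text{a point is reported})\le\delta$,
\item $\Pb_\s\big(\|\hat\s-\s\|\le6R(C_\delta n)\big)\ge1-\delta$ for all $\s\in A$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $m$ to satisfy both \eqref{eq:m} and $2e^{-m}\le\delta/3$. The agent walks along $\gamma$ and clears every child at depth $0$. Let
$$T:=\lceil3(1+C_0C_1)/\delta\rceil n,\qquad C_\delta:=18T/(\delta^2n),$$
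and draw $U$ uniformly from $\{1,\dots,T\}$. If the procedure is still running at step $U$, the agent stops and reports its position. Under $\Pb_\emptyset$, the uninterrupted procedure has expected duration at most $(1+C_0C_1)n\le\delta T/3$. This proves Statement 1.

Now fix $\s\in A$, and put $R:=R(C_\delta n)$. Call a child \emph{far} if its region is at distance at least $R$ from $\s$, and \emph{near} otherwise. Let $\Pb'$ be obtained from $\Pb_\s$ by using background readings while far children are cleared. By Lemma \ref{lem:tv}, the two laws differ by at most $\sqrt{2Th(R)}=\delta/3$ over $T$ steps.

Under $\Pb'$, the expected number of steps spent on the outer walk or on far children is at most $\delta T/3$. Hence step $U$ is of this kind with $\Pb_\s$-probability at most $2\delta/3$. By Lemma \ref{lem:clear}, the procedure terminates with $\Pb_\s$-probability at most $\delta/3$. In all remaining cases, $\hat\s$ lies in the region of a near child, so $\|\hat\s-\s\|\le R+5R(2n)\le6R$.
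\end{proof}

\begin{remark}
Constant exposure is also necessary for detection. Suppose a procedure reports with probability at most $1/4$ under $\Pb_\emptyset$, and at least $3/4$ under $\Pb_\s$. Then Lemma \ref{lem:change} gives $\Pb_\emptyset(X(\s)\ge1/32)\ge1/4$.
\end{remark}

\subsection{Final approach}
Gradedness enters our proofs only through the next lemma. We state it for a team, for later use.

\begin{lemma}\label{lem:home}
Let $\rho$ be $\kappa$-graded, and suppose $h(u)\ge a>0$. Then $N$ agents with binary sensors, starting at $\x$, can reach any source in $B(\x,6u)$ with probability at least $c$, within
$$C\left(\frac uv+\frac1{Na}+\ln\frac2a\right)\text{ steps.}$$
\end{lemma}
\begin{proof}
Cover $B(\x,6u)$ by at most $C$ balls of radius $u$, and move to the centre of a random one. It contains $\s$ with probability at least $c$, so assume that it does. If $u\le\epsilon$, we are done. Otherwise, let $u_j:=\max(2^{-j}u,\epsilon)$, and let $J$ be the first index with $u_J=\epsilon$.

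By gradedness, $h$ grows by a factor of at least $(1-1/\kappa)^{-1}$ over every $\lceil\log_2\kappa\rceil$ halvings of the range above $\epsilon$. Thus $h(u_j)\ge ca\beta^j$ for $j\le J$, where $\beta>1$ depends only on $\kappa$. Since $h<1$, this implies $J\le C\ln(2/a)$. The triangle inequality for $\sqrt H$ also gives
\begin{align*}
H_j&:=H\big(\rho(u_j/\kappa),\rho(u_j)\big)\\
&\ge\big(1-\sqrt{1-1/\kappa}\big)^2h(u_j/\kappa)\ge ca\beta^j.
\end{align*}

At stage $j=1,\dots,J$, the team holds a ball of radius $u_{j-1}$. It visits a $(u_j/\kappa)$-net of this ball having at most $C$ points. At each point it takes at least $C'j/H_j$ readings, and tests $\rho(u_j/\kappa)$ against $\rho(u_j)$. Any point at which the larger probability is accepted becomes the next centre. If there is none, the centre is unchanged.

Suppose the current ball contains $\s$. By Lemma \ref{lem:test}, with probability at least $1-Ce^{-C'j}$, the net point nearest to $\s$ is accepted and all those farther than $u_j$ are rejected. For a large constant $C'$, all stages succeed with probability at least $1/2$, and the last centre is then within $\epsilon$ of $\s$. Stage $j$ takes at most $C(1+u_{j-1}/v+j\beta^{-j}/(Na))$ steps. Summing over $j$ gives the result.
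\end{proof}

\begin{corollary}\label{cor:single}
Let $\rho$ be $\kappa$-graded, and let $(\gamma,A)$ be a task. One agent with the binary sensor has a procedure that starts and ends at $\gamma_1$, lasts at most $C|\gamma|$ steps, and reaches any $\s\in A$ with probability at least $c$.
\end{corollary}
\begin{proof}
Let $n:=|\gamma|$, $a:=1/(C_{1/2}n)$ and $R:=R(1/a)$. If $vn\le R$, apply Lemma \ref{lem:home} from $\gamma_1$ with $u=vn$. Otherwise apply Theorem \ref{th:detect} with $\delta=1/2$, and then Lemma \ref{lem:home} from the reported point with $u=R$. In both cases, finish by retracing the route.
\end{proof}

\section{Search by a team}\label{sec:team}
\subsection{Executing a plan with binary measurements}
In a team plan, a source may receive only a small part of its exposure from each agent, so the agents cannot simply clear their own routes. Instead, they screen long tasks together and share out the short ones. Agents for the later screening rounds are stationed in advance, which makes the travel times summable.

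\begin{proposition}[Sufficiency of Exposure]\label{prop:team}
Let $\rho$ be $\kappa$-graded, and fix a plan of length $n$ for $N$ agents. There is a procedure for $N$ agents with binary sensors that lasts at most $C(n+\ln N)$ steps, and reaches $\s$ with probability at least $c$ whenever $\|\s\|\le vn$ and $X^\epsilon(\s)\ge1$.
\end{proposition}
\begin{proof}
First follow the plan and return, which reaches all sources within $\epsilon$ of its positions. It remains to treat
$$A:=\{\s\in B(0,vn)\mid X(\s)\ge1\},$$
which we may assume is non-empty. Concatenate the $N$ out-and-back routes into one path $\gamma$ of duration $W:=2Nn$, starting at the origin. Then $(\gamma,A)$ is a task, which we call the root. The regions of all its descendants lie in $B(0,vn)$.

Let $m$ be the least integer satisfying \eqref{eq:m}, and put
\begin{gather*}
\lambda:=2^{-q-3},\qquad M:=16C_0,\\
C_2:=(C_0+1)M\sum_{k\ge0}(m+k)4^{-k},\\
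w:=\lceil2C_2\rceil n,\qquad a:=1/(128C_2W),\qquad R:=R(1/a).
\end{gather*}
If $vn\le R$, apply Lemma \ref{lem:home} from the origin with $u=vn$, and we are done. Assume therefore that $R<vn$.

\emph{The procedure.} Call a task \emph{long} if its duration exceeds $w$, and \emph{short} otherwise. Let $\T_0$ consist of the long children of the root. In round $k=0,1,\dots$, let $W_k$ be the total duration of the tasks in $\T_k$, and act as follows.
\begin{enumerate}
\item If $0<W_k\le M\lambda^kW$, screen every task in $\T_k$ with $m+k$ repetitions. Let $\T_{k+1}$ consist of the long retained children, and continue.
\item If $W_k>M\lambda^kW$, choose a task of $\T_k$ with probability proportional to its duration. Gather the team at its starting point, apply Lemma \ref{lem:home} with $u=R$, and stop.
\item If $W_k=0$, apply Corollary \ref{cor:single} to every short child of the root or of a screened task, and stop.
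\end{enumerate}

\emph{Duration.} Case 1 requires $w<M\lambda^kW$, and hence $\lambda^{-k}<N$. It therefore occurs at most $1+\ln N$ times. In round $k$, cut the $m+k$ copies of each screening path into pieces of duration at most $\lceil2^{-k}w\rceil$. Since the tasks are long, the number of pieces needed is at most
$$P_k:=\big\lfloor(m+k)(C_0+1)M(2\lambda)^kW/w\big\rfloor.$$
Divide $[-vn,vn]^q$ into $2^{qk}$ equal cubes, and reserve $P_k$ agents at the centre of each cube for round $k$. There are enough agents, because
$$\sum_{k\ge0}2^{qk}P_k\le C_2W/w\le N.$$
They are all stationed within $Cn$ steps, before round $0$. Each piece is executed by its own agent from the cube containing its first point. Round $k$ thus takes at most $C(2^{-k}n+1)$ steps, and all the screening takes at most $C(n+\ln N)$.

Case 2 takes at most $C(n+\ln N)$ steps, by Lemma \ref{lem:home}.

In Case 3, the screened tasks have total duration at most $2MW$, so there are at most $2MW/w\le2N$ of them. Form one itinerary that traverses their paths and the root path, with at most $2n$ steps of travel between paths. Insert the procedure for each short child at its starting point, allotting it its maximum duration. The itinerary lasts at most $CNn$ steps, and each inserted procedure lasts at most $Cw$. It can therefore be cut into at most $N$ portions of duration $O(n)$ without cutting a procedure. Each agent flies to one portion and executes it, in at most $Cn$ steps.

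\emph{Probability of success.} Fix $\s\in A$. Call a child of the root far if its region is at distance at least $R$ from $\s$, and call its descendants far too. Let $E$ be the event that Case 2 occurs and chooses a far task. Let $\Pb'$ be obtained from $\Pb_\s$ by using background readings to screen far tasks. The screening tests use at most $C_2W$ readings in all, so Lemma \ref{lem:tv} gives
$$\Pb_\s(E)\le\Pb'(E)+\sqrt{2C_2Wa}=\Pb'(E)+\tfrac18.$$
Let $W_k^{\rm far}$ be the total duration of the far tasks in $\T_k$, taken to be zero if round $k$ is not reached. By \eqref{eq:screen} and \eqref{eq:m}, its mean under $\Pb'$ is at most $C_0^{k+1}e^{-mk}W\le C_0(\lambda/2)^kW$. The conditional probability of choosing a far task in round $k$ is at most $W_k^{\rm far}/(M\lambda^kW)$. Hence $\Pb'(E)\le2C_0/M=1/8$, and $\Pb_\s(E)\le1/4$.

Next, fix a chain of descendants of the root whose sets contain $\s$. Some member is rejected with probability at most $2e^{-m}\le1/4$. With probability at least $1/2$, therefore, no member is rejected and $E$ does not occur. Consider this event. If the rounds end in Case 2, the chosen starting point is within $R+5R(2W)\le6R$ of $\s$. If they end in Case 3, the chain has a first short member, which is a child of the root or of a screened task. In either case, the final procedure uses fresh readings and reaches $\s$ with conditional probability at least $c$.
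\end{proof}

\subsection{Equivalence of the two sensors}
We write $\tau^{\rm bin}$ and $\tau^{\rm id}$ for the time $\tau$ under strategies that use binary and ideal sensors respectively. Both teams have $N$ agents of speed $v$.

\begin{theorem}[Sensor Equivalence]\label{th:main}
The following bounds hold simultaneously for all $\s$ with $\|\s\|\ge2\epsilon$.
\begin{enumerate}
\item For every binary-sensor strategy, there is an ideal-sensor strategy with
$$\Ex_\s\tau^{\rm id}(\s)\le C\,\Ex_\s\tau^{\rm bin}(\s),$$
where $C$ is an absolute constant.
\item Let $\rho$ be $\kappa$-graded. For every ideal-sensor strategy, there is a binary-sensor strategy with
$$\Ex_\s\tau^{\rm bin}(\s)\le C\big(\Ex_\s\tau^{\rm id}(\s)+\ln N\big),$$
where $C$ depends only on $q$ and $\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the given strategy, put $n(\s):=2\,\Ex_\s\tau(\s)$. The speed limit implies
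\begin{equation}n(\s)\ge2(\|\s\|-\epsilon)/v\ge\|\s\|/v.\label{eq:travel}\end{equation}
For each power of two $n$, draw the plan of Proposition \ref{prop:necessity}. If $n\ge n(\s)$, then $\|\s\|\le vn$, and $X^\epsilon(\s)\ge1$ with probability at least $1/2$.

For Statement 1, follow this plan with ideal sensors. If a source in $B(0,vn)$ has been revealed, then fly to it. When $X^\epsilon(\s)\ge1$, the plan either reaches $\s$, or reveals it with probability at least $1-e^{-1}$. Lemma \ref{lem:restart} applies with $L=0$.

For Statement 2, apply Proposition \ref{prop:team} to the plan, and then Lemma \ref{lem:restart} with $L=\ln N$.
\end{proof}

\begin{remark}
Statement 2 cannot hold with one constant for all profiles. Take $N=1$, $v=D$, $b=1/4$, and $\rho=3/4$ on $[0,D]$. By waiting at the origin until the source is revealed, an ideal agent reaches every source in $B(0,D)$ in bounded expected time. Once its randomisation is fixed, a binary agent has fewer than $2^n$ possible positions during its first $n$ steps. Comparing volumes, it needs expected time at least $c\ln(D/\epsilon)$ for a uniformly distributed source, when $D/\epsilon$ is large.
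\end{remark}

\section{Optimal search times and examples}\label{sec:times}
\subsection{Arbitrary priors}
For a prior $p_0$, let $T^*(p_0)$ be the infimum of $\int\Ex_\s\tau(\s)\,p_0(d\s)$ over binary-sensor strategies. Put $\mu(0):=1$, and define
\begin{align*}
\mu(n)&:=\inf_{\text{plans of length }n}\int e^{-X^\epsilon(\s)}\,p_0(d\s),\\
K(p_0)&:=\frac1v\int\|\s\|\,p_0(d\s)+\sum_{n\ge0}\mu(n).
\end{align*}
The quantity $\mu(n)$ is the optimal miss probability of classical search theory, with detection rate $h_\epsilon$. Its definition involves no observations or feedback.

\begin{theorem}[Bayes-Optimal Time]\label{th:prior}
Let $\rho$ be $\kappa$-graded, and let $p_0$ be any prior on $\{\|\s\|\ge2\epsilon\}$. Then
$$cK(p_0)\le T^*(p_0)\le C\big(K(p_0)+\ln N\big).$$
\end{theorem}
\begin{proof}
Fix a strategy, and let $n(\s):=2\,\Ex_\s\tau(\s)$. Concatenate four independent plans from Proposition \ref{prop:necessity} for each of $n=1,2,4,\dots,2^j$. The result has length at most $2^{j+11}$. Each level with $n\ge n(\s)$ multiplies the mean of $e^{-X^\epsilon(\s)}$ by at most $((1+e^{-1})/2)^4<1/4$. Thus
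$$\mu(2^{j+11})\le\int\min\{1,4^{-j}n(\s)^2\}\,p_0(d\s).$$
Since $\mu$ is non-increasing, multiplying by $2^j$ and summing gives $\sum_n\mu(n)\le C\int n(\s)\,p_0(d\s)$. Together with \eqref{eq:travel}, this proves the lower bound.

Conversely, for each $j\ge0$, choose a plan of length $2^j$ whose miss probability is at most $\mu(2^j)+4^{-j}$. Let $J(\s)$ be the first $j$ whose plan has $X^\epsilon(\s)\ge1$. Then $p_0(J>j)\le e(\mu(2^j)+4^{-j})$, so
$$\int2^{J}dp_0=1+\sum_{j\ge0}2^jp_0(J>j)\le C\sum_{n\ge0}\mu(n).$$
For $n=2^j$, concatenate plans $0,\dots,j$, with returns to the origin, into a plan of length $4n$. Apply Proposition \ref{prop:team} to it. Lemma \ref{lem:restart}, with $n(\s)=\max(2^{J(\s)},\|\s\|/v)$ and $L=\ln N$, gives the upper bound.
\end{proof}

\subsection{Searching a ball}
Let $S:=\{2\epsilon\le\|\s\|\le D\}$, where $D\ge4\epsilon$. Define
\begin{align*}
V(L)&:=\int_{B(0,D)}h_\epsilon\big(\max(\|\y\|,L)\big)\,d\y,\\
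\Omega&:=\inf_{L\ge0}\big\{vL^{q-1}+V(L)\big\}>0.
\end{align*}
The next theorem identifies $\Omega$ as the effective volume that one agent searches per time-step. Roughly, $L$ is the spacing between lanes, $vL^{q-1}$ is the rate allowed by the speed limit, and $V(L)$ is the rate allowed by the sensor.

\begin{theorem}[Optimal Sweep Rate]\label{th:ball}
Let $\rho$ be $\kappa$-graded. Let $T^*$ be the optimal expected time with binary sensors, either for the uniform prior on $S$ or in the worst case over $S$. Then
$$cT_0\le T^*\le C(T_0+\ln N),\qquad T_0:=1+\frac Dv+\frac{D^q}{N\Omega}.$$
\end{theorem}
\begin{proof}
For the lower bound, suppose a strategy has mean time $T$ under the uniform prior. Then $T\ge1$, and $T\ge cD/v$ by \eqref{eq:travel}. On at least half of $S$, we have $\Ex_\s\tau(\s)\le2T$. By Proposition \ref{prop:necessity} and averaging, some plan of length $n=256\lceil4T\rceil$ has $X^\epsilon\ge1$ on at least a quarter of $S$.

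Fix $L\ge0$. The routes all start at the origin and have total length at most $Nnv$, so their $L$-neighbourhood has volume at most $C(L^q+NnvL^{q-1})$. The integral of $X^\epsilon$ over the rest of $S$ is at most $NnV(L)$, because the integral of a radially non-increasing function over a ball is largest when the ball is centred. Therefore
$$cD^q\le L^q+Nn\big(vL^{q-1}+V(L)\big).$$
If $L^q\le cD^q/2$, this gives $D^q/[N(vL^{q-1}+V(L))]\le CT$. For larger $L$, the same quotient is at most $CD/v\le CT$. Taking the supremum over $L$ proves the lower bound.

For the upper bound, let $\omega$ be the volume of the unit ball. Define $L_0$ and $L_1$ by $vL_0^{q-1}=\omega L_1^q=\Omega/2$. The definition of $\Omega$ gives $V(L_0)\ge\Omega/2$, and also $V(L_1)\ge V(0)-\omega L_1^q\ge\Omega/2$. As $V$ is non-increasing, $L:=\min(D,\max(L_0,L_1))$ satisfies $V(L)\ge\Omega/2$.

Take a cubic lattice of spacing $g:=L/\sqrt q$ in $[-2D,2D]^q$. For $\s\in S$ and $\|\y\|\le D$, the lattice point nearest to $\s+\y/2$ is within $\max(\|\y\|,L)$ of $\s$. Each lattice point arises from a set of $\y$ of volume at most $(2g)^q$. Hence
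$$\sum_{\x\text{ in the lattice}}h_\epsilon(\|\x-\s\|)\ge V(L)/(2g)^q.$$
A raster path that waits $\lceil2(2g)^q/\Omega\rceil$ steps at each lattice point thus has $X^\epsilon\ge1$ on $S$. Its duration is at most
$$C(D/L)^q\big(1+L/v+L^q/\Omega\big)\le C\big(1+D/v+D^q/\Omega\big),$$
since either $L=D$ or $L\ge\max(L_0,L_1)$. Divide this path equally among the agents, and let each fly to its portion. This gives a plan of length at most $CT_0$. For every $n\ge CT_0$, extend it to length $n$ by waiting. Proposition \ref{prop:team} and Lemma \ref{lem:restart} now give the upper bound for every $\s\in S$.
\end{proof}

\subsection{Power-law signals}
\begin{corollary}\label{cor:power}
Let $\rho$ be strictly decreasing, and suppose $r^\alpha(\rho(r)-b)$ has a positive finite limit for some $\alpha>0$. Fix $\rho$, $v$ and $\epsilon$. As $D\to\infty$, uniformly over $1\le N\le e^D$,
$$T^*\asymp D+\frac1N\begin{cases}D^{2\alpha},&\alpha<q/2,\\ D^q/\ln D,&\alpha=q/2,\\ D^q,&\alpha>q/2.\end{cases}$$
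The implied constants may depend on $q$, $\rho$, $v$ and $\epsilon$.
\end{corollary}
\begin{proof}
We have $h(r)\sim(\rho(r)-b)^2/(8b(1-b))$, so $\rho$ is graded by Remark \ref{rem:graded}. For every $L>0$,
$$\min\{V(L),vL^{q-1}\}\le\Omega\le V(0).$$
In the three cases, $V(0)$ has order $D^{q-2\alpha}$, $\ln D$ and $1$ respectively. The value $V(L)$ has the same order for $L=D$, $\sqrt D$ and $\epsilon$ respectively. Substituting into Theorem \ref{th:ball} gives the result.
\end{proof}

\begin{remark}
The thresholded Friis model simulated in \cite{source} has $q=\alpha=2$, so its optimal time has order $D+D^2/N$. A signal decaying as $1/r$ over a plane is the critical case. There, each of about $\ln D$ distance scales supplies a comparable share of the exposure, and the strategy combines them at the cost of only a constant factor.
\end{remark}

\section{Conclusion}\label{sec:conc}
For graded, range-dependent detection probabilities, binary measurements with false alarms allow a search as fast as one with an ideal sensor of detection rate $h$, up to a constant factor and an additive $O(\ln N)$. This holds source by source outside $B(0,2\epsilon)$, and determines the optimal time for every prior there to the same precision. For one agent, unit exposure suffices for detection and coarse localisation without gradedness.

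The constants produced by the proofs are large, and we make no claim about the computational cost of finding good plans. We do not know the smallest additive term that can replace $\ln N$. It also remains open whether the equivalence extends to wind-borne plumes, and whether a simple posterior-based feedback law attains these bounds.

\appendices
\section{Hellinger bounds for binary sequences}
The two standard estimates used in the text are proved here.

\begin{lemma}\label{lem:test}
Let $0<p'_k\le p_k<1$ for $k=1,\dots,n$, and put $\theta:=\sum_kH(p_k,p'_k)$. Given independent binary readings, accept if they are at least as likely under $(p_k)$ as under $(p'_k)$. If the true success probabilities are at least $p_k$, rejection has probability at most $e^{-\theta}$. If they are at most $p'_k$, acceptance has probability at most $e^{-\theta}$.
\end{lemma}
\begin{proof}
The likelihood ratio is non-decreasing in each reading, so it suffices to consider the two product laws $P$ and $P'$ themselves. Either error probability is at most
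$$\sum_{\mathbf d}\sqrt{P(\mathbf d)P'(\mathbf d)}=\prod_k\big(1-H(p_k,p'_k)\big)\le e^{-\theta}.$$
\end{proof}

\begin{lemma}\label{lem:tv}
Let $P$ and $P'$ be laws of a finite binary sequence. Their conditional success probabilities $p_j,p'_j\in(0,1)$ may depend on the past and on a common auxiliary random variable. If $\sum_jH(p_j,p'_j)\le\theta$ on every history, then $|P(E)-P'(E)|\le\sqrt{2\theta}$ for every event $E$.
\end{lemma}
\begin{proof}
Assume $\theta<1$, and let $Z:=dP'/dP$. By successive conditioning, $\sqrt Z/\prod_j(1-H(p_j,p'_j))$ has mean $1$ under $P$. The product is at least $1-\theta$, so $\Ex_P\sqrt Z\ge1-\theta$. Thus $\Ex_P(\sqrt Z-1)^2\le2\theta$, while $\Ex_P(\sqrt Z+1)^2\le4$. The Cauchy--Schwarz inequality gives $\frac12\Ex_P|Z-1|\le\sqrt{2\theta}$.
\end{proof}

\section{An energy estimate}
The function $h$ may drop sharply, so $h(r/9)$ need not be comparable with $h(r)$. The next lemma overcomes this by moving the readings to the cluster centres and reallocating them.

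\begin{lemma}\label{lem:energy}
Let $\x_1,\dots,\x_l,\y_1,\dots,\y_n\in\R^q$ and $r_1,\dots,r_l>0$ satisfy
$$\forall i,\quad\sum_{k=1}^nh\left(\frac{\|\y_k-\x_i\|+r_i}{9}\right)\ge\frac12.$$
Then there are weights $w_j\ge0$ with $\sum_jw_j\le Cn$ such that
$$\forall i,\quad\sum_jw_j\,h\big(\|\x_i-\x_j\|+r_i/72\big)\ge1,$$
where $C$ depends only on $q$.
\end{lemma}
\begin{proof}
Define the symmetric matrices
\begin{align*}
K^+_{ij}&:=h\big((\|\x_i-\x_j\|+r_i+r_j)/18\big),\\
K^-_{ij}&:=h\big(\|\x_i-\x_j\|+(r_i+r_j)/72\big).
\end{align*}
Let $E^\pm$ be the minimum of $\sigma^\top K^\pm\sigma$ over probability vectors, attained at $\sigma^\pm$. The first-order conditions on the simplex give
\begin{equation}(K^\pm\sigma^\pm)_j\ge E^\pm,\quad\text{with equality if }\sigma^\pm_j>0.\label{eq:kkt}\end{equation}

We first bound $E^+$ from below. Given $\y$, put $d_i:=\|\y-\x_i\|+r_i$, and let $j$ minimise $d_j$ over the support of $\sigma^+$. For $i$ in this support,
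$$\|\x_i-\x_j\|+r_i+r_j\le d_i+d_j\le2d_i.$$
Therefore $\sum_i\sigma^+_ih(d_i/9)\le(K^+\sigma^+)_j=E^+$. Summing over $\y=\y_1,\dots,\y_n$ gives $E^+\ge1/(2n)$.

We next show that every probability vector $\sigma$ satisfies
\begin{equation}\sigma^\top K^+\sigma\le C\,\sigma^\top K^-\sigma.\label{eq:energies}\end{equation}
The function $h$ is an integral of indicators of intervals $[0,t]$, $t>0$, against the positive measure $-dh$. It therefore suffices to prove \eqref{eq:energies} with $h$ replaced by one such indicator. Partition $\R^q$ into cubes $Q$ of diameter $t/2$, and put
$$\sigma_Q:=\sum_{i:\ \x_i\in Q,\ r_i\le18t}\sigma_i.$$
A pair contributing to the left side has $r_i,r_j\le18t$ and $\|\x_i-\x_j\|\le18t$. Each cube is within $18t$ of at most $C$ others. Since $2\sigma_Q\sigma_{Q'}\le\sigma_Q^2+\sigma_{Q'}^2$, the left side is at most $C\sum_Q\sigma_Q^2$. Every pair counted in $\sigma_Q^2$ satisfies $\|\x_i-\x_j\|+(r_i+r_j)/72\le t$, and so contributes to the right side. This proves \eqref{eq:energies}.

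Applying \eqref{eq:energies} to $\sigma^-$ gives $E^-\ge E^+/C\ge1/(2Cn)$. By \eqref{eq:kkt} and the monotonicity of $h$, the weights $w_j:=\sigma^-_j/E^-$ have the required properties.
\end{proof}

\end{document}
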